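# Anchoring a Conical Hull from a Second Point Set: Tight Hardness of Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Bilmes and Guestrin reduce several learning problems to choosing $k$ of $m$ given points whose conical hull covers a second set $X$. We ask how many points an efficient algorithm must choose when $k$ suffice. For every $\varepsilon>0$, we prove that it is NP-hard to distinguish instances covered by $m^{\varepsilon}$ points from instances that need $m^{1-\varepsilon}$, even when $X$ is a single point. We then determine the exponent in two learning settings. If $X$ has rank $k$, finding a cover of size $k^{2-\varepsilon}$ is NP-hard, which matches Clarkson's $O(k^2\log k)$. If the points are rank-one matrices and $X$ is one moment matrix of rank $k$, the same bound holds under randomized reductions, which matches Carathéodory's $k^2$. The proofs use additive hashing along a binary tree and do not use the PCP theorem.

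## 1 Introduction

Separability turns parameter estimation into the selection of a few data points, called anchors. In separable nonnegative matrix factorization, the anchors are the extreme rays of the data, and linear programming finds them [2].

Zhou, Bilmes and Guestrin [1] extend this model to $X=FY_A$, where $F\ge0$ and the anchors $Y_A$ come from a second set $Y$. The extension lets $X$ hold moments and $Y$ hold outer products of observations. Their divide-and-conquer anchoring (DCA) is analyzed under an angle-gap hypothesis, and a sublinear-time variant appears in [3]. This leaves a basic question: *if we know only that $k$ anchors exist, how small a cover can we find efficiently?*

The known upper bounds come from Carathéodory's theorem and from iterative reweighting [4, 5]. The known lower bounds come from the one-row case, which contains the problem of finding a sparsest solution of a linear system. That problem is hard to approximate within $2^{\log^{1-\gamma}m}$, for every $\gamma>0$, unless NP has quasi-polynomial algorithms [6, 7, 8]. The PCP-based bounds of [9] for related covering problems are also $m^{o(1)}$. Polynomial factors have been announced for the nearest codeword and closest vector problems [10], whose coefficients lie in a finite field or in the integers. We know of no earlier polynomial factor for real conical combinations under P $\ne$ NP.

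In this paper we show that the classical upper bounds have optimal exponents.

**Table 1.** Cover sizes when a cover of size $k$ exists.

| Setting | Achievable | Hard to achieve | Assumption |
|---|---|---|---|
| General, with $k\le m^\varepsilon$ | $m$ | below $m^{1-\varepsilon}$ (Theorem 2) | P $\ne$ NP |
| $\operatorname{rank}X=k$ | $O(k^2\log k)$, randomized | $k^{2-\varepsilon}$ (Theorem 3) | P $\ne$ NP |
| Rank-one points, one moment of rank $k$ | $k^2$ | $k^{2-\varepsilon}$ (Theorem 4) | NP $\not\subseteq$ BPP |

The main step is a decoding lemma. We hash each dyadic block of a Boolean assignment, and let the conical coefficients describe consistent distributions on small groups of hash values. If every hash takes few values, a satisfying assignment can be decoded from the leaves up.

Several ingredients are borrowed. The hashes are the expanders of Guruswami, Umans and Vadhan [11], in the additive form used by Cheraghchi [12]. Consistent local distributions come from Sherali and Adams [13], and repeated conditioning is familiar from correlation rounding [14]. Barto and Kozik [15] obtain PCP-free gaps from consistent lists of constant size. Umans [16] uses dispersers, and Marx [17] uses hashing, to create gaps for monotone minimization in other complexity settings.

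We state the problem and the upper bounds in §2, prove the general lower bound in §3, and treat the two learning settings in §4.

## 2 General Minimum Conical Hull Problem

Points are rows of rational matrices, and $Y$ has $m$ rows and $p$ columns.

**Definition 1 (Cover).** A set $A\subseteq[m]$ *covers* $X$ if every row of $X$ lies in $\operatorname{cone}(Y_A)$, that is, if $X=FY_A$ for some $F\ge0$. We write $\operatorname{opt}(X,Y)$ for the least size of a cover, or $\infty$ if there is none.

Finding a least cover is the general minimum conical hull problem of [1]. The algebraic form of separability displayed there also puts an identity block in $F$. That would place the anchors inside $X$ and make the problem easy. The moment applications of [1] have no such block, and we do not assume one.

Linear programming decides whether a given set covers $X$. Allowing $\operatorname{opt}=\infty$ therefore does not weaken our hardness statements.

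**Proposition 1 (Known upper bounds).** Suppose a cover exists.

(a) If $X$ has one row, a cover of size at most $p$ can be found in polynomial time.

(b) If $\operatorname{rank}X=\operatorname{opt}(X,Y)=k\ge2$, a cover of size $O(k^2\log k)$ can be found in expected polynomial time [4, 5].

(c) If $Y_t=\operatorname{vec}(u_t\otimes v_t)$, $X=\operatorname{vec}(M)$ and $\operatorname{rank}M=\operatorname{opt}(X,Y)=k$, a cover of size at most $k^2$ can be found in polynomial time.

*Proof.* For (a), take a basic feasible solution.

For (c), the factors of an optimal cover lie in the column and row spaces of $M$. Discard the points whose factors do not, and apply (a) in dimension $k^2$.

For (b), discard the points outside the row space of $X$. By Farkas' lemma, $A$ is a cover exactly when it meets $H_\theta=\{t:\langle\theta,Y_t\rangle>0\}$ for every $\theta$ that is positive on some row of $X$. These sets have VC dimension at most $k$.

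Start with unit weights and repeatedly sample $O(k^2\log k)$ points by weight. With probability at least $1/2$, the sample meets every $H_\theta$ of relative weight above $1/(4k)$ [18]. If the sample is not a cover, find a missed $H_\theta$ by linear programming. Double its weights if its relative weight is at most $1/(4k)$. After $j$ doublings, some point of an optimal cover has weight at least $2^{j/k}$, while the total is at most $me^{j/(4k)}$. Hence $j=O(k\log m)$. ∎

## 3 Minimum Conical Hull Problem for Satisfiability

Fix $0<\varepsilon<1$ and put $d=\lceil14/\varepsilon\rceil$. Let $\varphi$ be a formula with at most three literals per clause. By adding variables fixed by unit clauses, we may assume that $\varphi$ has $n$ variables and at most $2n$ clauses, where $n\ge\max(16,d)$ is a power of two.

### 3.1 Hashing to Low Dimensions

Identify $\mathbb F_q^n$ with the polynomials of degree less than $n$. Let $E$ be irreducible of degree $n$ over $\mathbb F_q$, and let $g$ be a positive integer. For a *seed* $y\in\mathbb F_q$, define
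$$h_y(f)=\big((f^{g^i}\bmod E)(y)\big)_{i=0}^{d-1}\in\Sigma:=\mathbb F_q^d .$$

**Theorem 1 (Theorem 3.3 in [11]).** Every $W\subseteq\mathbb F_q^n$ with $|W|\le g^d$ satisfies
$$\sum_{y\in\mathbb F_q}|h_y(W)|\ge\big(q-(n-1)(g-1)d\big)|W|.$$

We choose
$$g=n^d,\qquad q=n^{d+6},\qquad \delta=n^{-4},\qquad L=n^{d^2}/4 .$$
Since $g$ and $q$ are powers of two, each $h_y$ is additive. The field and $E$ can be constructed in deterministic polynomial time [19]. Theorem 1 gives
$$\frac1q\sum_y|h_y(W)|\ge(1-\delta)|W|\qquad\text{whenever }|W|\le4L.\tag{1}$$

The next lemma says that if all hashes of a random vector usually fall in short lists, then one hash nearly determines the vector.

**Lemma 1 (One hash suffices).** Let $w$ be a random element of $\mathbb F_q^n$. Suppose that for each seed $y$ there is a set $\Lambda_y\subseteq\Sigma$ with $|\Lambda_y|\le L$ and $\Pr[h_y(w)\notin\Lambda_y]\le\theta$. Then there are a seed $\tau$ and a map $D:\Sigma\to\operatorname{supp}(w)$ such that
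$$\Pr[D(h_\tau(w))\ne w]\le2\theta+\delta .$$

*Proof.* Let $W$ consist of those $f\in\operatorname{supp}(w)$ for which $h_y(f)\in\Lambda_y$ for at least half of the seeds. Markov's inequality gives $\Pr[w\in W]\ge1-2\theta$.

A subset $W'\subseteq W$ of size $4L$ would satisfy
$$\sum_y|h_y(W')|\le qL+4L\cdot q/2=3qL.$$
This contradicts (1), because $\delta<1/4$. So $|W|<4L$.

List $W$ as $f_1,\dots,f_s$, with probabilities $\pi_1\ge\dots\ge\pi_s$. Put $\pi_{s+1}=0$ and $W_j=\{f_1,\dots,f_j\}$. For a seed $y$, decode a value to its first preimage in this list, or arbitrarily if it has none. The success probability is at least
$$\sum_j\pi_j\big(|h_y(W_j)|-|h_y(W_{j-1})|\big)=\sum_j(\pi_j-\pi_{j+1})\,|h_y(W_j)| .$$
By (1), the average of this over $y$ is at least
$$(1-\delta)\sum_j(\pi_j-\pi_{j+1})\,j=(1-\delta)\Pr[w\in W]\ge1-\delta-2\theta .$$
Take a seed that attains at least the average. ∎

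### 3.2 Distributing a Formula to Local Sub-problems

View assignments as vectors in $\{0,1\}^n\subseteq\mathbb F_q^n$. For a clause $C$, let $h_C:\mathbb F_q^n\to\Sigma$ list the coordinates of the variables in $C$, padded with zeros. This map is also additive. Below, $\sigma$ ranges over all seeds and all clauses.

Consider the complete binary tree of dyadic intervals of $[n]$. For each node $v$ and each $\sigma$, introduce a *register* $r_{v,\sigma}$ with values in $\Sigma$. The number of registers is
$$R\le(2n-1)(q+2n)\le4n^{d+7}.$$
We impose three kinds of rules.

- **Leaf.** For $v=\{i\}$ and any $\sigma,\sigma'$, possibly equal, the pair $(r_{v,\sigma},r_{v,\sigma'})$ is either $(0,0)$ or $(h_\sigma(e_i),h_{\sigma'}(e_i))$.
- **Sum.** If $v$ has children $u,u'$, then $r_{v,\sigma}=r_{u,\sigma}+r_{u',\sigma}$.
- **Root.** The value of $r_{[n],C}$ is a padded Boolean pattern that satisfies $C$.

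Given a satisfying assignment $w$, let $w_v$ equal $w$ on $v$ and zero elsewhere. Then the values $r_{v,\sigma}=h_\sigma(w_v)$ obey all rules.

For a set $T$ of registers, call $a\in\Sigma^T$ *legal* if it obeys every rule whose registers all lie in $T$.

**Definition 2 (Local family).** A *level-$t$ family* assigns to each set $T$ of at most $t$ registers a probability distribution $\mu_T$ on legal tuples, so that $\mu_U$ is the marginal of $\mu_T$ whenever $U\subseteq T$.

A local family need not come from a joint distribution of all registers. However, any event involving at most $t$ registers has a well-defined probability. A union bound is valid when its events together involve at most $t$ registers.

**Lemma 2 (Decoding).** If there is a level-5 family in which every register takes at most $L$ values with positive probability, then $\varphi$ is satisfiable.

*Proof.* Put $\eta_0=0$ and $\eta_{j+1}=8\eta_j+\delta$. For each node $v$ of height $j$, we construct a seed $\tau_v$ and a map $D_v$ from $\Sigma$ to Boolean vectors supported on $v$, such that
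$$\Pr\big[r_{v,\sigma}\ne h_\sigma(D_v(r_{v,\tau_v}))\big]\le\eta_j\qquad\text{for every }\sigma.\tag{2}$$

*Leaves.* For $v=\{i\}$, take $\tau_v=1\in\mathbb F_q$. The first coordinate of $h_1(e_i)$ is $1$, so $h_1(e_i)\neq0$. Decode $0$ to $0$ and every other value to $e_i$. The leaf rule gives (2).

*Internal nodes.* Let $v$ have children $u,u'$ of height $j$, and define
$$w=D_u(r_{u,\tau_u})+D_{u'}(r_{u',\tau_{u'}}).$$
This is a random Boolean vector supported on $v$, and it depends on two registers. Fix $\sigma$, and consider those two registers together with $r_{u,\sigma}$, $r_{u',\sigma}$ and $r_{v,\sigma}$. On these at most five registers, the sum rule, additivity and (2) give
$$\Pr[r_{v,\sigma}\ne h_\sigma(w)]\le2\eta_j.\tag{3}$$

Let $\Lambda_y$ be the support of $r_{v,y}$. By (3), Lemma 1 applies with $\theta=2\eta_j$. It supplies $\tau_v$ and $D_v$ with
$$\Pr[D_v(h_{\tau_v}(w))\ne w]\le4\eta_j+\delta.\tag{4}$$

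Now consider the two registers defining $w$, together with $r_{v,\tau_v}$ and $r_{v,\sigma}$. Apply a union bound to (4), to (3) for $\tau_v$, and to (3) for $\sigma$. Outside an event of probability $8\eta_j+\delta$, we have both $D_v(r_{v,\tau_v})=w$ and $r_{v,\sigma}=h_\sigma(w)$. This proves (2) for $v$.

*The root.* Its height is $\log_2n$, so its error is $\delta(n^3-1)/7<1/(7n)$. Let $w^*=D_{[n]}(r_{[n],\tau_{[n]}})$. By (2) and the root rule, $w^*$ violates any fixed clause with probability less than $1/(7n)$. All these violation events depend on a single register, and there are at most $2n$ clauses. So $w^*$ satisfies $\varphi$ with positive probability. ∎

For an unsatisfiable formula, Lemma 2 produces one register with many values. Conditioning lets us apply it repeatedly.

**Lemma 3 (Growth of supports).** If $\varphi$ is unsatisfiable, every level-$d$ family has a distribution whose support has size at least $(L/R)^{d-4}$.

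*Proof.* For $0\le j\le d-4$, we find $T_j$ with $|T_j|\le j$ and $|\operatorname{supp}\mu_{T_j}|\ge(L/R)^j$. Start with $T_0=\emptyset$.

Let $j\le d-5$ and $a\in\operatorname{supp}\mu_{T_j}$. For each $U$ with $|U|\le5$, take the law of $U$ under $\mu_{T_j\cup U}$, conditioned on $T_j$ having value $a$. These laws form a level-5 family. By Lemma 2, some register takes more than $L$ values in it.

One register $r$ serves in this way for at least a $1/R$ fraction of the tuples $a$. Set $T_{j+1}=T_j\cup\{r\}$. The support grows by a factor of at least $L/R$. ∎

### 3.3 From Local Families to a Conical Hull

**Theorem 2 (General hardness).** For every $0<\varepsilon<1$, there is a deterministic polynomial-time map from formulas $\varphi$ to a matrix $Y\in\{0,1\}^{m\times p}$ and an integer $k_0$, with $p\le m+1$ and $2\le k_0\le m^\varepsilon$, such that the all-ones row $\mathbf 1$ satisfies:

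- $\operatorname{opt}(\mathbf 1,Y)=k_0$ if $\varphi$ is satisfiable;
- $\operatorname{opt}(\mathbf 1,Y)\ge m^{1-\varepsilon}$ otherwise.

*Proof.* Call a set of exactly $d$ registers a *scope*, and let $k_0=\binom Rd$ be the number of scopes. The matrix $Y$ has one row for each pair $(T,a)$, where $T$ is a scope and $a\in\Sigma^T$. Write $\mu_T(a)\ge0$ for the coefficient of this row.

The columns of $Y$ encode the equations
$$\sum_{a\text{ legal}}\mu_T(a)=1,\qquad\quad \sum_{a:\ a|_{T\cap T'}=b}\mu_T(a)+\sum_{a':\ a'|_{T\cap T'}\ne b}\mu_{T'}(a')=1,\tag{5}$$
for all scopes $T,T'$ and all $b\in\Sigma^{T\cap T'}$. All coefficients are $0$ or $1$, and all right-hand sides are $1$. We keep a maximal linearly independent set of these equations, right-hand sides included. This preserves the solutions and gives $p\le m+1$.

For $T=T'$, the second equation says that $\mu_T$ has total mass one. The first then says that it is supported on legal tuples. For $T\ne T'$, the second says that the marginals on $T\cap T'$ agree. Thus nonnegative solutions of (5) are exactly the level-$d$ families.

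Every cover needs a row from each scope. A satisfying assignment gives a solution in which every $\mu_T$ is a point mass, so in that case $\operatorname{opt}=k_0$.

It remains to count. Since $n\ge16$, we have $R\le n^{d+8}$ and $L/R\ge n^{d^2-d-8}$. Also $m=k_0|\Sigma|^d=k_0n^{d^3+6d^2}$. As $d\ge8$,
$$k_0\le n^{2d^2},\qquad n^{d^3}\le m\le n^{d^3+8d^2}.$$
So the construction has polynomial size, and $k_0\le m^{2/d}\le m^\varepsilon$.

If $\varphi$ is unsatisfiable, Lemma 3 shows that every cover has size at least
$$n^{(d-4)(d^2-d-8)}\ge n^{d^3-6d^2}\ge m^{(d-6)/(d+8)}\ge m^{1-\varepsilon}.\qquad∎$$

Since $\varepsilon$ is arbitrary and $p\le m+1$, we obtain the following.

**Corollary 1 (Approximation ratio).** For every $\varepsilon>0$, the general minimum conical hull problem is NP-hard to approximate within $m^{1-\varepsilon}$ or within $p^{1-\varepsilon}$.

**Remarks.**

Identifiability does not remove the difficulty. A cover of size $k_0$ makes every $\mu_T$ a point mass, so such covers correspond bijectively to satisfying assignments. By the Valiant–Vazirani theorem [20], the hardness persists under randomized reductions when the cover of size $k_0$ is promised to be unique.

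For $X=Y$, a submodular cover formulation is proposed in [1]. Unless P = NP, the general problem has no such formulation by an efficiently computable monotone submodular function with polynomially bounded integer values. Wolsey's greedy algorithm [21] would otherwise give a logarithmic ratio.

## 4 Hardness for Learning Models

In Theorem 2, the rank of $X$ is far below the number of anchors. In learning models, that number usually equals the rank of the data or of a moment matrix. We now impose each of these conditions.

### 4.1 Example: Matrix Factorization

We place many copies of the hard instance on different faces of one cone. The copies share coordinates, but they cannot share anchors.

**Theorem 3 (Full-rank data).** For every $0<\varepsilon<1$, given nonnegative $X',Y'$ with $k$ columns and $\operatorname{rank}X'=k$, it is NP-hard to distinguish $\operatorname{opt}(X',Y')=k$ from $\operatorname{opt}(X',Y')>k^{2-\varepsilon}$.

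*Proof.* Take $Y$ from Theorem 2 with parameter $\gamma=\varepsilon/4$. Number the scopes $1,\dots,k_0$, and let $T(t)$ be the scope of row $t$. Put
$$N=p+1,\qquad k=Nk_0,\qquad\theta=\frac1{2k}.$$
Index coordinates by $(j,T)\in\mathbb Z_N\times[k_0]$. Those with a given $j$ form *block* $j$. With $z_j=e_{j,1}-e_{j,2}$, define
$$y_{j,t}=e_{j,T(t)}+\theta\sum_{i=1}^pY_{t,i}\,z_{j+i},\qquad x_j=\sum_Te_{j,T}+\theta\sum_{i=1}^pz_{j+i},\qquad s=\sum_jx_j .$$
The rows of $Y'$ are the $y_{j,t}$. The rows of $X'$ are the $x_j$ and the $k$ vectors $s+\frac12e_{j,T}$. Their span contains $s$ and hence every $e_{j,T}$, so $\operatorname{rank}X'=k$.

*Satisfiable case.* Choose one row of $Y$ per scope so that the chosen rows sum to $\mathbf 1$. Take these rows in every copy $j$. The rows taken in copy $j$ sum to $x_j$.

Together the $k$ rows form a matrix $G=I+\theta\Delta$, where the entries of $\Delta$ lie in $[-1,1]$. Hence $\|\theta\Delta\|\le1/2$ and $\|G^{-1}\|\le2$. Since $s=\mathbf 1G$,
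$$s+\tfrac12e_{j,T}=\big(\mathbf 1+\tfrac12e_{j,T}G^{-1}\big)G,$$
and these coefficients are nonnegative. So the $k$ rows cover $X'$. Fewer cannot, because of the rank.

*Unsatisfiable case.* The coordinates of $y_{j,t}$ sum to $1$ on block $j$ and to $0$ on every other block. Those of $x_j$ also sum to $0$ on every other block. A conical representation of $x_j$ therefore uses only copy $j$.

Let $c_t$ be its coefficients. Coordinate $(j+i,1)$ gives $\sum_tc_tY_{t,i}=1$ for each $i\in[p]$. By Theorem 2, a cover needs at least $m^{1-\gamma}$ rows in each copy. Since $k\le(m+2)m^\gamma\le m^{1+2\gamma}$, its size is at least
$$Nm^{1-\gamma}\ge k\,m^{1-2\gamma}\ge k^{1+\frac{1-2\gamma}{1+2\gamma}}>k^{2-\varepsilon}.$$

Finally, every row of $X'$ and $Y'$ has coordinate sum at least $1$ and entries at least $-1$. The invertible linear map $v\mapsto v+(\sum_av_a)\mathbf 1$ makes all entries nonnegative and preserves covers and rank. ∎

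### 4.2 Example: Latent Variable Model with One Moment

In the multi-view models of [1], the rows of $X$ are matrices $O_1\operatorname{Diag}(a)O_2^T$, and the rows of $Y$ are outer products. Suppose $O_1$ and $O_2$ have full column rank. The identifiability lemma of [1] recovers the anchors from two rows by an eigendecomposition, provided the weights $a,b$ are positive and the ratios $b_s/a_s$ are distinct. With one row, we show that essentially nothing improves on Proposition 1(c).

**Theorem 4 (One moment).** For every $0<\varepsilon<1$, there is a randomized polynomial-time map from formulas $\varphi$ to an invertible $k\times k$ matrix $M$ and a list of nonnegative integer rank-one matrices, such that:

- if $\varphi$ is satisfiable, $M$ is a sum of $k$ listed matrices;
- otherwise, with probability at least $3/4$, every cover of $M$ has size greater than $k^{2-\varepsilon}$.

*Proof.* Take the instance of Theorem 2 with parameter $\gamma=\varepsilon/11$, and put $N=\lceil m^{1-\gamma}\rceil$. Make $N$ left copies and $N$ right copies of each scope. These $k=2k_0N$ copies index the coordinates.

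An *edge* is a pair $\alpha\beta$, where $\alpha$ is a left copy of some scope $T$ and $\beta$ is a right copy of some scope $T'$. We allow $T=T'$. Let $B=2^{2Nm}k^2$. Independently for each edge, draw a uniformly random function
$$f_{\alpha\beta}:\Sigma^{T\cap T'}\to\{0,\dots,B-1\}.$$
We apply it to tuples on $T$ or $T'$ by restriction.

For every copy and every legal tuple $a$ on its scope, list the matrix
$$e_\alpha\otimes\Big(e_\alpha+\sum_\beta f_{\alpha\beta}(a)\,e_\beta\Big)\qquad\text{or}\qquad\Big(e_\beta+\sum_\alpha\big(B-f_{\alpha\beta}(a)\big)e_\alpha\Big)\otimes e_\beta,$$
according to whether the copy is a left copy $\alpha$ or a right copy $\beta$. The list has at most $2Nm$ members, and their entries have polynomially many bits. With $J$ the all-ones matrix, the target is
$$M=\begin{pmatrix}I&BJ\\0&I\end{pmatrix}.$$

Write a nonnegative coefficient vector as $c=(\mu_\alpha,\mu_\beta)$. Let $\partial_{\alpha\beta}(c)$ be the difference of the marginals of $\mu_\alpha$ and $\mu_\beta$ on $T\cap T'$. This is linear in $c$. Comparing entries shows that $c$ represents $M$ exactly when every $\mu_\alpha$ and $\mu_\beta$ has mass one and
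$$\langle f_{\alpha\beta},\partial_{\alpha\beta}(c)\rangle=0\qquad\text{for every edge}.\tag{6}$$
A satisfying assignment gives point masses with all $\partial_{\alpha\beta}=0$. This proves the first claim.

*Few edges are inconsistent.* Fix a subset $A$ of the list and an order on the edges. For an edge $\omega$, let $V_\omega\subseteq\mathbb R^A$ be the solution space of the equations (6) for the earlier edges. Call $\omega$ *active* if $\partial_\omega$ does not vanish identically on $V_\omega$. This depends only on the earlier functions.

Condition on those functions. If $\omega$ is active, choose $c\in V_\omega$ with $\partial_\omega(c)\ne0$. Then $\langle f_\omega,\partial_\omega(c)\rangle=0$ has probability at most $1/B$. Otherwise the equation for $\omega$ lowers the dimension.

There are at most $2^{2Nm}$ sets $A$ and exactly $k^2/4$ edges. So with probability at least $3/4$, every active edge lowers the dimension for every $A$, and each $A$ has at most $|A|$ active edges. On this event, every solution of (6) supported on $A$ has $\partial_\omega(c)\ne0$ for at most $|A|$ edges. Call these edges *inconsistent*.

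*Extracting a sparse solution.* Assume this event, and suppose that $\varphi$ is unsatisfiable but some cover has $|A|<N^2/2$. Fix a representation of $M$ supported on $A$. For each scope, choose one left copy and one right copy, independently and uniformly.

The expected number of inconsistent edges among the chosen copies is at most $|A|/N^2<1/2$. The expected total support size of the chosen copies is at most $|A|/N<N/2$. By Markov's inequality, some choice has no inconsistent edge and total support size less than $N$.

For this choice, the edges with $T=T'$ show that the two copies of each scope carry the same distribution. The other edges show that these distributions have matching marginals. We obtain a solution of (5) with fewer than $N$ nonzero coefficients, contradicting Theorem 2.

Hence every cover has size at least $N^2/2=k^2/(8k_0^2)$. Since $k_0\ge2$ and $k\ge m^{1/2}$, we have $8k_0^2\le k_0^5\le m^{5\gamma}\le k^{10\gamma}<k^\varepsilon$. This proves the second claim. ∎

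In the satisfiable case, $M=O_1O_2^T$ with both factors invertible. So $M/k$ is the cross moment of an equally weighted two-view mixture. Its means are linearly independent in each view and occur among the data points.

## 5 Conclusion

Drawing anchors from a second point set changes a problem solved by linear programming into one where returning every point gives an essentially optimal approximation ratio. If the number of anchors equals the rank of the data, or of a single moment matrix, the best efficiently achievable cover size has exponent two. These results do not contradict the conditional analysis of DCA. They show that its angle-gap hypothesis cannot be replaced by the existence and uniqueness of the anchors.

### 5.1 Future Work and Discussion

- Our bounds concern exact covers in the worst case. Approximate covers admit bicriteria algorithms [22], and we have not determined how much error our instances tolerate.
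- Theorem 3 fixes the exponent but does not decide whether the factor $\log k$ in Proposition 1(b) is needed.
- We do not know a deterministic reduction for Theorem 4, or whether it holds for symmetric points $u_t\otimes u_t$.

## References

[1] T. Zhou, J. Bilmes, C. Guestrin. Divide-and-conquer learning by anchoring a conical hull. arXiv:1406.5752, 2014.

[2] S. Arora, R. Ge, R. Kannan, A. Moitra. Computing a nonnegative matrix factorization – provably. STOC 2012.

[3] Y. Du, M.-H. Hsieh, T. Liu, D. Tao. A quantum-inspired algorithm for general minimum conical hull problems. arXiv:1907.06814, 2019.

[4] K. Clarkson. Algorithms for polytope covering and approximation. WADS 1993.

[5] H. Brönnimann, M. Goodrich. Almost optimal set covers in finite VC-dimension. Discrete Comput. Geom., 1995.

[6] S. Arora, L. Babai, J. Stern, Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. JCSS, 1997.

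[7] E. Amaldi, V. Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. Theoret. Comput. Sci., 1998.

[8] D. Foster, H. Karloff, J. Thaler. Variable selection is hard. COLT 2015.

[9] I. Dinur, S. Safra. On the hardness of approximating label-cover. Inform. Process. Lett., 2004.

[10] OpenAI. Announcement of polynomial-factor hardness for the closest vector problem, 2026. Cited from memory and not used in the proofs.

[11] V. Guruswami, C. Umans, S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. J. ACM, 2009.

[12] M. Cheraghchi. Applications of derandomization theory in coding. PhD thesis, EPFL, 2010.

[13] H. Sherali, W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM J. Discrete Math., 1990.

[14] B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. FOCS 2011.

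[15] L. Barto, M. Kozik. Combinatorial gap theorem and reductions between promise CSPs. SODA 2022.

[16] C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. FOCS 1999.

[17] D. Marx. Completely inapproximable monotone and antimonotone parameterized problems. JCSS, 2013.

[18] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. J. ACM, 1989.

[19] V. Shoup. New algorithms for finding irreducible polynomials over finite fields. Math. Comp., 1990.

[20] L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. Theoret. Comput. Sci., 1986.

[21] L. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. Combinatorica, 1982.

[22] G. Van Buskirk, B. Raichel, N. Ruozzi. Sparse approximate conic hulls. NIPS 2017.
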